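# Risk Minimization without Double Sampling under Expectation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints that hold in expectation appear in Neyman–Pearson classification, fair learning, the generalized eigenvalue problem (GEVP), and canonical correlation analysis (CCA). Stochastic methods for these problems rely on saddle points, running estimates, or pairs of independent samples. We ask whether the problems can instead be rewritten exactly as the minimization of an ordinary expected loss, allowing auxiliary parameters, nonconvexity, and arbitrary post-processing. In general they cannot. With one logistic constraint in dimension two, no loss with finitely many parameters recovers the solution, or even the optimal value. This holds in the standard framework of identifiable elicitation, with no smoothness assumption on the loss. For eigenproblems we find the exact cost among losses with a generically smooth Bayes risk. The top generalized eigenvalue in dimension $n$ needs $n(n+3)/2-1$ parameters, and the top canonical correlation between views of dimensions $n_1\ge n_2$ needs $n_1+n_2+n_2(n_2+1)/2-1$. With two independent samples per loss evaluation, linearly many parameters suffice in each case.

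## 1 Introduction

Neyman–Pearson classification (Rigollet & Tong, 2011), learning with a bound on the risk of a protected group (Agarwal et al., 2019), the GEVP, and CCA share the form

$$
\min_{x\in\mathbb R^n}\ \mathbb E_p[f(x,Y)]\quad\text{s.t.}\quad \mathbb E_p[h(x,Y)]\le 0, \tag{1}
$$

where the distribution $p$ of the observation $Y$ is unknown. The data thus determine the feasible set as well as the objective.

The basic tools of learning, such as empirical risk minimization, stochastic gradient descent, and model comparison by held-out loss, are built for problems of the form

$$
\min_{r\in\mathcal R}\ \mathbb E_p[\ell(r,Y)],\qquad \mathcal R\subseteq\mathbb R^d, \tag{2}
$$

in which neither $\ell$ nor $\mathcal R$ depends on $p$. The obvious conversions of (1) into (2) fail. The Lagrangian needs a multiplier that depends on $p$. The penalty $\mathbb E[h^2]$ also penalizes the variance of $h$. The penalty $(\mathbb E[h])^2$ is an expectation over two independent observations, which is known as *double sampling*.

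These failures leave room for less obvious conversions. One may add auxiliary variables, choose a loss unrelated to $f$ and $h$, and decode the answer from the minimizer. The smallest $d$ for which this is possible is the *elicitation complexity* of the problem. Understanding this quantity was posed as an open problem by Frongillo et al. (2016). To our knowledge it has not been determined for constrained learning, the GEVP, or CCA. For CCA it is often pointed out that the usual objective does not decompose over samples (Wang et al., 2015; Arora et al., 2017), but this does not rule out a different objective of linear size.

We determine the complexity in all three cases. Table 1 summarizes the results.

| Target | One observation | Two observations |
|---|---|---|
| Solution or optimal value of (1), logistic constraint, $n\ge2$ | $\infty$ | $\le n+1$ |
| Top generalized eigenvalue | $\frac{n(n+3)}2-1$ | $\le n+1$ |
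| Top canonical correlation, $n_1\ge n_2$ | $n_1+n_2+\frac{n_2(n_2+1)}2-1$ | $\le n_1+n_2+1$ |

*Table 1: Number of parameters needed by a loss. The middle column is the contribution of this paper. Its finite entries are exact, and they drop by at most one when the target is the eigenvector. The last column follows from standard constructions.*

All the lower bounds come from one symmetry. The distributions that share a minimizer of (2) form an affine set cut out by at most $d$ moment conditions. Convexity of the negative Bayes risk forces the space of these conditions to be closed under an antisymmetrized derivative. The optimality conditions of (1) belong to this space, and taking their closure produces conditions on higher and higher derivatives of the constraint. For a quadratic constraint the process stops after quadratically many conditions. For a logistic constraint it never stops.

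After a review of related work, the paper proceeds as follows.

- Section 2 establishes the symmetry (Lemma 2.4) and shows that no finite $d$ suffices for a rich constraint (Theorem 2.5). It then gives a two-observation loss with $n+1$ parameters.
- Section 3 applies the symmetry to matrix pencils. It proves matching upper and lower bounds for the GEVP (Theorem 3.2) and CCA (Theorem 3.3), and lower bounds for top-$k$ subspaces.

**Notation and terminology.** All distributions have finite support, which only strengthens the lower bounds. The point mass at $y$ is $\mathbf 1_y$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A *mixture family* in a class $\mathcal P$ of distributions is the image of a nonempty open convex set $\Omega\subseteq\mathbb R^N$ under an injective affine map into $\mathcal P$. We identify it with $\Omega$ and write $\delta\in\mathbb R^N$ for a direction in it. To *shrink* $\Omega$ is to replace it by an open ball inside it. "Smooth" means $C^\infty$.

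### 1.1 Prior work on elicitation complexity

**Indirect elicitation.** Elicitation complexity was introduced by Lambert et al. (2008). We follow Frongillo & Kash (2021), who obtain tight bounds for Bayes risks. Their lower bounds rest on counting the moment conditions needed to *identify* the target. The infinite complexity of the mode (Dearborn & Frongillo, 2020) is also a failure of identification. Such arguments cannot give more than $n+1$ for a convex problem (1), since its optimality conditions consist of $n+1$ moment equations. Losses with several observations were formalized by Casalaina-Martin et al. (2017).

**Identification versus elicitation.** Symmetry of second derivatives is a known obstruction to eliciting a prescribed report (Osband, 1985; Frongillo & Kash, 2015; Fissler & Ziegel, 2016). Fissler & Hoga (2024) exhibit systemic risk measures that are identifiable but not directly elicitable. Jia (2026) shows that, for central moments, the gap between identification and identifiable elicitation is unbounded. Lemma 2.4 is a form of Osband's symmetry that allows unknown auxiliary reports and nonsmooth losses. Its proof uses two classical tools for degenerate convex functions: flatness of the fibers of the gradient (Hartman & Nirenberg, 1959) and the partial Legendre transform (Semmes, 1992).

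### 1.2 Existing methods for expectation constraints

**Methods that leave the form (2).** Constrained learning is commonly solved as a game against a multiplier (Agarwal et al., 2018; Cotter et al., 2019). For CCA, Wang et al. (2015) and Arora et al. (2017) keep running covariance estimates. Gen-Oja (Bhatia et al., 2018) uses linear memory and two time scales.

**Methods that use double sampling.** Vary et al. (2024) use two independent draws of the constraint matrix to obtain unbiased updates on the generalized Stiefel manifold. Chapman et al. (2024) give an unconstrained loss for the top-$k$ GEVP and CCA with $nk$ parameters, evaluated on two independent batches.

**Comparison with our results.** We show that no exact single-observation loss of comparable size can replace these constructions. Theorem 2.5 also gives a fixed, convex learning problem with an infinite gap between identification and elicitation. Our bounds concern exact recovery by risk minimization. They do not exclude small losses with a small bias, and they are not memory lower bounds for general streaming algorithms.

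## 2 Losses for General Expectation Constraints

This section first describes the geometry common to all single-observation losses, and then applies it to (1).

**Definition 2.1 (Elicitation).** A loss $\ell:\mathcal R\times\mathcal Y^m\to\mathbb R$ with $\mathcal R\subseteq\mathbb R^d$ *elicits* a target $\Gamma$ on $\mathcal P$ if there is a map $\psi$ with the following property. For each $p\in\mathcal P$, the risk
$$L(r,p)=\mathbb E[\ell(r,Y_1,\dots,Y_m)],\qquad Y_i\overset{\text{i.i.d.}}{\sim}p,$$
attains its minimum over $r$, and every minimizer satisfies $\psi(r)=\Gamma(p)$.

Unless stated otherwise, $m=1$. The negative Bayes risk $G(p)=-\min_rL(r,p)$ is then convex. Some restriction on the loss is necessary, since one real number can encode a whole distribution. We use two alternative restrictions, and neither constrains $\psi$.

**Assumption 2.1 (Identifiable report).** The minimizer $r(p)$ is unique. There is $V:\mathcal R\times\mathcal Y\to\mathbb R^d$ such that, for all $p,q\in\mathcal P$, we have $r(q)=r(p)$ if and only if $\mathbb E_q[V(r(p),Y)]=0$.

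**Assumption 2.2 (Generically smooth Bayes risk).** On every mixture family, $G$ is $C^2$ on some nonempty open subset. For every finite $\mathcal Y_0\subseteq\mathcal Y$, the set of loss vectors $\{(\ell(r,y))_{y\in\mathcal Y_0}:r\in\mathcal R\}$ has Hausdorff dimension at most $d$.

Assumption 2.1 is the standard one (Frongillo & Kash, 2021). It asks for no continuity of $\ell$, $V$, or $r(\cdot)$.

Assumption 2.2 holds for a $C^1$ loss with a $C^1$ choice of minimizer. It also holds whenever the functions $\ell(\cdot,y)$ are definable in an o-minimal structure, because definable functions are $C^2$ on a dense open set and definable maps do not increase dimension (van den Dries & Miller, 1996). This covers every loss built from finitely many arithmetic operations, exponentials, logarithms, and comparisons. Such a loss may be nonconvex or discontinuous, and may have many minimizers.

**Lemma 2.2 (Flat cells).** *Let $\ell$ elicit $\Gamma$ on a mixture family $\Omega$, under Assumption 2.1 or 2.2. After shrinking $\Omega$, there are an integer $e\le d$, linear coordinates $p=(u,t)\in\mathbb R^e\times\mathbb R^{N-e}$, and a continuous map $M:\Omega\to\mathbb R^{e\times(N-e)}$ with the following property. Put*
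$$T_p=\{(M(p)\tau,\tau):\tau\in\mathbb R^{N-e}\},\qquad C_p=\Omega\cap(p+T_p).$$
*Every affine function supporting $G$ at $p$ equals $G$ exactly on the cell $C_p$, and $\Gamma$ is constant on $C_p$. Under Assumption 2.2, $G$ is moreover $C^2$ on $\Omega$ with $\nabla_u^2G\succ0$.*

The proof is in Appendix A.1. Let $W_p$ be the space of linear forms that vanish on $T_p$. These are the moment conditions that define the cell. Since $\dim W_p=e\le d$, a lower bound on $d$ follows from exhibiting many elements of $W_p$.

**Definition 2.3 (Conormal field).** A *conormal field* is a smooth map $(p,M)\mapsto\omega(p,M)\in(\mathbb R^N)^*$, defined near the graph of $M(\cdot)$, such that $\omega(p,M(p))\in W_p$ for all $p\in\Omega$.

**Lemma 2.4 (Reciprocity).** *In the setting of Lemma 2.2, fix finitely many conormal fields and a smooth function $v$ that is constant on cells, with $\mathrm dv\neq0$ everywhere. There are a point $p\in\Omega$ and a linear map $\omega\mapsto(\dot p_\omega,\dot M_\omega)$ on $W_p$ with the following properties, where $\mathrm D_\omega$ is the derivative at $(p,M(p))$ along $(\dot p_\omega,\dot M_\omega)$.*

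1. *For any two of the given fields, or constant linear combinations of them,*
$$(\mathrm D_\omega\omega')(\delta)=(\mathrm D_{\omega'}\omega)(\delta)\qquad\text{for all }\delta\in T_p. \tag{3}$$
2. *The form $\langle\omega,\omega'\rangle=\omega'(\dot p_\omega)$ is symmetric and positive semidefinite on $W_p$, and $\langle\mathrm dv,\mathrm dv\rangle>0$.*

*Under Assumption 2.2 no function $v$ is needed: such a map exists at every $p\in\Omega$, identity (3) holds for all conormal fields, and the form is positive definite.*

The proof is in Appendix A.2. Identity (3) says that $\mathrm D_\omega\omega'-\mathrm D_{\omega'}\omega$ is again in $W_p$.

### 2.1 One observation

The obstruction is already present when the objective is known. Let $f(x)$ and all $h(x,y)$ be smooth and convex in $x$, and write $h_p=\mathbb E_p[h(\cdot,Y)]$. Let $\mathcal P$ be the class of distributions for which (1) is strictly feasible and has a unique solution $x(p)$. The optimal value is $v(p)=f(x(p))$.

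**Assumption 2.3 (One nondegenerate instance).** For some $p_0\in\mathcal P$, the solution $x_0$ has a multiplier $\lambda_0>0$, with $\nabla h_{p_0}(x_0)\ne0$ and $\nabla^2(f+\lambda_0h_{p_0})(x_0)\succ0$.

**Assumption 2.4 (Rich constraint).** If $P$ is a linear differential operator with constant coefficients and $(Ph(\cdot,y))(x_0)$ does not depend on $y$, then $P=0$.

In words, changing the distribution can move any finite set of Taylor coefficients of the constraint independently.

**Theorem 2.5 (No finite-dimensional loss).** *Let $n\ge2$ and let Assumptions 2.3 and 2.4 hold. For every $K\ge2$ there is a mixture family in $\mathcal P$ of dimension $N=\binom{n+K}{n}$ on which every loss eliciting $v(p)$ or $x(p)$ satisfies*
$$
d\ \ge\ (n-1)K+1\quad\text{under Assumption 2.1},
$$
$$
d\ \ge\ \binom{n+K-1}{n}+n-K\quad\text{under Assumption 2.2}.
$$
*Hence, under either assumption, no loss with finitely many parameters elicits the optimal value or the solution on $\mathcal P$.*

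The proof is in Appendix A.3. For fixed $n$, the second bound is $(1-o(1))N$ as $K\to\infty$, while reporting the entire distribution takes $N$ parameters.

Let $\sigma(s)=\log(1+e^s)$. The logistic loss of a linear classifier $x$ on a feature vector $y\in\mathbb R^n$ with label $\pm1$ is $\sigma(\mp x^\top y)$.

**Corollary 2.6 (Constrained logistic regression).** *Let $n\ge2$ and $0<\alpha<\log2$. Under Assumption 2.1 or 2.2, no loss with finitely many parameters elicits the solution or the optimal value of any of the following problems:*

1. *minimize $\|x\|^2$ subject to a logistic risk of at most $\alpha$;*
2. *minimize the logistic risk on the positive class subject to a risk of at most $\alpha$ on the negative class;*
3. *minimize the overall logistic risk subject to a risk of at most $\alpha$ on a protected group.*

The proof is in Appendix A.4. In the first problem, exchanging the objective and the constraint gives an instance of (2) with $n$ parameters. The two formulations trace the same regularization path, yet one has complexity at most $n$ and the other has infinite complexity.

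### 2.2 Two observations

A second observation removes the obstruction, even when the objective is unknown. The construction is the usual double sampling of a squared residual, as used for the constraint in Vary et al. (2024).

**Proposition 2.7 (A two-observation loss).** *Let $f(\cdot,y)$ and $h(\cdot,y)$ be differentiable and convex. For $\theta\in\mathbb R$, put $\theta_\pm=\max\{\pm\theta,0\}$ and*
$$V(x,\theta;y)=\big(\nabla f(x,y)+\theta_+\nabla h(x,y),\ h(x,y)+\theta_-\big).$$
*The loss $V(x,\theta;y)^\top V(x,\theta;y')$ has $n+1$ parameters and elicits the solution of (1) on all strictly feasible instances with a unique solution.*

*Proof.* The risk is $\|\mathbb E_pV(x,\theta;Y)\|^2$. It vanishes exactly when $x$ satisfies the Karush–Kuhn–Tucker conditions with multiplier $\theta_+$ and slack $\theta_-$. Under strict feasibility these conditions characterize the solution. ∎

## 3 Losses for Generalized Eigenproblems

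We now turn to quadratic constraints, where the complexity is finite. Each outcome is a pair $(A_y,B_y)$ of symmetric $n\times n$ matrices, with means $A$ and $B\succ0$. Let
$$v=\max_{x\neq0}\frac{x^\top Ax}{x^\top Bx},\qquad S=vB-A\succeq0,$$
and let $x$ be a unit vector with $Sx=0$. For a direction $\delta$ in a mixture family, write $A_\delta,B_\delta$ for the corresponding changes of the means, and put $S_\delta=vB_\delta-A_\delta$.

The next bound applies to any linearly structured pencil.

**Proposition 3.1 (Lower bound for structured pencils).** *Let $n\ge2$. Consider a mixture family at every point of which:*

1. *$B\succ0$, the eigenvalue $v$ is simple, and $\delta\mapsto S_\delta x$ is onto $\mathbb R^n$;*
2. *for some subspace $\mathcal U\ni x$, the space of restricted forms $\{B_\delta|_{\mathcal U\times\mathcal U}:S_\delta\,\mathcal U=0\}$ has dimension at least $\nu$.*

*Under Assumption 2.2, a loss eliciting $v$ has $d\ge n+\nu-1$, and a loss eliciting the line $\operatorname{span}x$ has $d\ge n+\nu-2$.*

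The proof, in Appendix B.1, applies Lemma 2.4 twice. It shows that, apart from at most two dimensions, the directions of a cell satisfy $B_\delta=S_\delta R+R'S_\delta$ for fixed matrices $R$ and $R'$.

### 3.1 The GEVP case

Let $\mathcal O$ be a nonempty open set of pairs $(A,B)$ with $B\succ0$, contained in the convex hull of the outcomes. Let $\mathcal P_{\mathcal O}$ be the class of distributions with mean in $\mathcal O$. We call $\mathcal O$ *bounded* if, for some $\beta,\Lambda>0$, all its members satisfy $B\succeq\beta\operatorname{tr}(B)I$ and $-\Lambda B\preceq A\preceq\Lambda B$. When the target is an eigenspace, we keep only the distributions for which it is uniquely defined.

For the upper bound, the report consists of a symmetric matrix $C\succeq\beta I$ of trace one, a scalar $\hat v\in[-\Lambda,\Lambda]$, and a vector $\hat x$ on a closed unit hemisphere. With $\varphi(s)=\frac12(s+\Lambda)^2$ and $\gamma=8\Lambda^2/\beta^2$, the loss is

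$$
\ell=\gamma\big(\operatorname{tr}(B_y)\|C\|^2-2\operatorname{tr}(CB_y)\big)-\varphi(\hat v)\operatorname{tr}(B_y)-\varphi'(\hat v)\,\frac{\hat x^\top A_y\hat x-\hat v\,\hat x^\top B_y\hat x}{\hat x^\top C\hat x}. \tag{4}
$$

The terms in $\varphi$ follow the construction of Frongillo & Kash (2021) for eliciting a minimizer together with its minimum value. The first term fits the whole constraint matrix up to scale.

**Theorem 3.2 (Exact complexity of the GEVP).** *Let $n\ge2$ and $d^*=n(n+3)/2-1$. Under Assumption 2.2, every loss eliciting the top generalized eigenvalue on $\mathcal P_{\mathcal O}$ has $d\ge d^*$, and every loss eliciting the top eigenline has $d\ge d^*-1$. If $\mathcal O$ is bounded, the loss (4) satisfies Assumption 2.2, has $d^*$ parameters, and elicits both.*

The proof is in Appendix B.2. The lower bound holds however small $\mathcal O$ is, so good conditioning and a large eigengap do not help. In contrast, when $B=I$ is known, the loss $-\hat x^\top A_y\hat x$ elicits the top eigenline with $n-1$ parameters.

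### 3.2 The CCA case

An outcome is now a pair of views $(y_1,y_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ with $n_1\ge n_2$. Its second-moment matrix $\Sigma$ ranges over a nonempty open set $\mathcal O$ of positive definite matrices. The top canonical correlation is the top eigenvalue of the pencil

$$
A=\begin{pmatrix}0&\Sigma_{12}\\ \Sigma_{21}&0\end{pmatrix},\qquad B=\begin{pmatrix}\Sigma_{11}&0\\0&\Sigma_{22}\end{pmatrix}, \tag{5}
$$

and the eigenline consists of the pair of canonical weight vectors up to a common factor.

**Theorem 3.3 (Exact complexity of CCA).** *Let $d^*=n_1+n_2+n_2(n_2+1)/2-1$. Under Assumption 2.2, every loss eliciting the top canonical correlation on $\mathcal P_{\mathcal O}$ has $d\ge d^*$, and every loss eliciting the top eigenline of (5) has $d\ge d^*-1$. These bounds also hold on the centered distributions in $\mathcal P_{\mathcal O}$. If $\Sigma_{22}\succeq\beta\operatorname{tr}(\Sigma_{22})I$ on $\mathcal O$ for some $\beta>0$, a semialgebraic loss with $d^*$ parameters elicits both.*

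The proof is in Appendix B.3. The optimal loss fits the covariance of the smaller view and performs a rank-one regression from the larger one.

**Corollary 3.4 (Top-$k$ subspaces).** *Under Assumption 2.2, eliciting the top-$k$ eigenspace of every pencil with $B\succ0$ requires*
$$d\ge\tfrac12(n-k+1)(n-k+4)-2\qquad(k<n).$$
*Eliciting the top-$k$ eigenspace of (5) for every $\Sigma\succ0$ requires*
$$d\ge n_1+n_2-2k+\tfrac12(n_2-k+1)(n_2-k+2)\qquad(k\le n_2).$$

The proof is in Appendix B.4.

With two observations the quadratic cost disappears. Suppose $v>0$, which can be arranged on a bounded class by adding a multiple of $B$ to $A$. The loss of Chapman et al. (2024) for $k=1$ has risk $-2\hat x^\top A\hat x+(\hat x^\top B\hat x)^2$. It is minimized at top eigenvectors with $\hat x^\top B\hat x=v$. Adding $(\hat v-\hat x^\top B\hat x)^2$, which is also a two-observation risk, recovers $v$ with $n+1$ parameters.

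## 4 Conclusion

A single constraint in expectation can put a convex learning problem beyond the reach of exact finite-dimensional risk minimization. For the GEVP and CCA a single-observation loss exists, but it must be as large as a covariance matrix. A second observation per loss evaluation reduces all these costs to linear. Two questions remain: whether the exact counts of Section 3 hold under Assumption 2.1 alone, and how the number of parameters trades against bias and conditioning when approximate recovery is allowed.

## References

- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. A reductions approach to fair classification. *ICML*, 2018.
- Agarwal, A., Dudík, M., and Wu, Z. S. Fair regression: Quantitative definitions and reduction-based algorithms. *ICML*, 2019.
- Ambrosio, L., Fusco, N., and Pallara, D. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.
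- Arora, R., Marinov, T. V., Mianjy, P., and Srebro, N. Stochastic approximation for canonical correlation analysis. *NeurIPS*, 2017.
- Bhatia, K., Pacchiano, A., Flammarion, N., Bartlett, P. L., and Jordan, M. I. Gen-Oja: A two-time-scale approach for streaming CCA. arXiv:1811.08393, 2018.
- Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. Multi-observation elicitation. *COLT*, 2017.
- Chapman, J., Wells, L., and Lawry Aguila, A. Unconstrained stochastic CCA: Unifying multiview and self-supervised learning. *ICLR*, 2024.
- Cotter, A., Jiang, H., and Sridharan, K. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019.
- Dearborn, K. and Frongillo, R. On the indirect elicitability of the mode and modal interval. *Ann. Inst. Statist. Math.*, 2020.
- Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
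- Fissler, T. and Hoga, Y. Backtesting systemic risk forecasts using multi-objective elicitability. *J. Bus. Econom. Statist.*, 2024.
- Fissler, T. and Ziegel, J. F. Higher order elicitability and Osband's principle. *Ann. Statist.*, 2016.
- Frongillo, R. and Kash, I. A. Vector-valued property elicitation. *COLT*, 2015.
- Frongillo, R. and Kash, I. A. Elicitation complexity of statistical properties. *Biometrika*, 2021.
- Frongillo, R., Kash, I. A., and Becker, S. Open problem: Property elicitation and elicitation complexity. *COLT*, 2016.
- Hartman, P. and Nirenberg, L. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 1959.
- Jia, J. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.
- Lambert, N., Pennock, D. M., and Shoham, Y. Eliciting properties of probability distributions. *EC*, 2008.
- Osband, K. *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley, 1985.
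- Rigollet, P. and Tong, X. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*, 2011.
- Semmes, S. Complex Monge–Ampère and symplectic manifolds. *Amer. J. Math.*, 1992.
- van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- Vary, S., Ablin, P., Gao, B., and Absil, P.-A. Optimization without retraction on the random generalized Stiefel manifold. *ICML*, 2024.
- Wang, W., Arora, R., Livescu, K., and Srebro, N. Stochastic optimization for deep CCA via nonlinear orthogonal iterations. arXiv:1510.02054, 2015.

## A Proofs for Section 2

We repeatedly use the following fact.

> **(F)** A nonnegative affine function on a convex set that vanishes at a relative interior point vanishes on the whole set.

### A.1 Proof of Lemma 2.2

**Under Assumption 2.1.** Let $C_p=\{q\in\Omega:r(q)=r(p)\}$. The map $q\mapsto\mathbb E_qV(r(p),Y)$ is affine, so $C_p=\Omega\cap(p+T_p)$ for a subspace $T_p$ of codimension at most $d$. The target is constant on $C_p$. By uniqueness of the minimizer, the supporting function $-L(r(p),\cdot)$ equals $G$ exactly on $C_p$.

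Take any affine function supporting $G$ at $p$, and let $F$ be the convex set on which it equals $G$. Since $G$ is affine on $C_p$, (F) gives $C_p\subseteq F$. Take $q$ in the relative interior of $F$. Applying (F) to $G+L(r(q),\cdot)$ on $F$ gives $F\subseteq C_q$. Thus $p\in C_q$, and $F=C_p$.

Suppose $p_i\to p$ and that unit vectors $\delta_i\in T_{p_i}$ converge to $\delta$. By continuity, $G$ is affine on a segment centered at $p$ with direction $\delta$. By (F) this segment lies in $C_p$, so $\delta\in T_p$. Therefore $\dim T_p$ is upper semicontinuous. The set where it is minimal is open, and on this set $T_p$ is continuous in $p$. On a small ball, all the $T_p$ are graphs over one coordinate subspace, which defines $M$.

**Under Assumption 2.2.** Shrink $\Omega$ so that $G$ is $C^2$ and $\nabla^2G$ has constant rank $e$. If $r$ is a minimizer at $p$, then $\nabla G(p)$ is the linear part of $-L(r,\cdot)$. So the image of $\nabla G$ lies in a linear image of the set of loss vectors. It also contains an $e$-dimensional $C^1$ manifold, and hence $e\le d$.

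The fiber of $\nabla G$ through $p$ is the set where the tangent affine function at $p$ equals $G$. It is convex and relatively closed. It is also a $C^1$ manifold with tangent space $T_p=\ker\nabla^2G(p)$. It is therefore open and closed in $\Omega\cap(p+T_p)$, and equals that set.

A minimizer at $p$ is a minimizer on the whole fiber, so $\Gamma$ is constant there. The space $T_p$ is continuous in $p$, and we choose coordinates as before. Finally, $\nabla^2G\succeq0$ has a kernel complementary to the $u$-directions, so $\nabla^2_uG\succ0$. ∎

### A.2 Proof of Lemma 2.4

We use two standard results.

- The gradient of a convex function has locally bounded variation (BV), and its derivative is a symmetric positive semidefinite matrix of measures (Evans & Gariepy, 1992, §6.3).
- If $g$ is continuous and locally BV and $F$ is $C^1$, then $F\circ g$ is locally BV and $\mathrm D(F\circ g)=\mathrm DF(g)\,\mathrm Dg$ as measures (Ambrosio et al., 2000, Theorem 3.96, in the absence of jumps).

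**Step 1: parametrizing the cells by slopes.** Fix any point of $\Omega$ and translate it to the origin. Choose an open ball $\mathcal B\subset\mathbb R^e$ around $0$ and $\epsilon>0$ such that $(u+M(u,0)t,t)\in\Omega$ whenever $u\in\mathcal B$ and $\|t\|\le\epsilon$.

Let $g(u)=G(u,0)$. Every subgradient of $g$ extends to a subgradient of $G$, and every cell meets $\{t=0\}$ at most once. By Lemma 2.2, $g$ is strictly convex.

Put $\mathcal S=\partial g(\mathcal B)$. For $s\in\mathcal S$, let $a(s)$ be the unique minimizer of $g(u)-s^\top u$. By strict convexity, a small change of $s$ keeps this minimizer inside any prescribed small ball around $a(s)$. So $\mathcal S$ is open, and $a:\mathcal S\to\mathcal B$ is continuous and onto. Write $M(s)=M(a(s),0)$, with columns $M_j(s)$.

**Step 2: $a$ and the $M_j$ are gradients.** For $\|t\|\le\epsilon$, define the finite convex function
$$\phi_t(s)=\sup\{s^\top u-G(u,t):(u,t)\in\Omega\}.$$
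Extend $s\in\mathcal S$ to a subgradient of $G$ at $(a(s),0)$. By Lemma 2.2 it is a subgradient along the whole cell. The supremum is thus attained at $u=a(s)+M(s)t$, and this point is a subgradient of $\phi_t$ at $s$. A convex function with a continuous selection of subgradients is $C^1$, so
$$\nabla\phi_t(s)=a(s)+M(s)t\qquad(s\in\mathcal S).$$
In particular $a=\nabla\phi_0$ and $M_j=(\nabla\phi_{\epsilon e_j}-\nabla\phi_0)/\epsilon$, where $e_j$ is the $j$-th basis vector.

Hence $(a,M)$ is continuous and locally BV. Let $\mu$ be the total variation measure of its derivative. Then $\mathrm Da=H_0\,\mu$ and $\mathrm DM_j=H_j\,\mu$, where $\mu$-almost everywhere all these matrices are symmetric and $H_0\succeq0$.

**Step 3: the symmetry.** At such an $s$, let $p=(a(s),0)$. For $\omega=(\omega_u,\omega_t)\in W_p$, define
$$\dot p_\omega=(H_0\omega_u,0),\qquad \dot M_\omega=(H_j\omega_u)_j .$$
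Then $\langle\omega,\omega'\rangle=\omega_u'^{\top}H_0\,\omega_u$ is symmetric and positive semidefinite.

The vectors $\delta_j=(M_j,e_j)$ form a basis of $T_p$. A conormal field $\omega'$ satisfies $\omega'(\delta_j)=0$ identically in $s$. Apply the chain rule to this identity and contract with $\omega_u$. For $\mu$-almost every $s$, and for all the given fields at once,
$$(\mathrm D_\omega\omega')(\delta_j)=-\,\omega_u'^{\top}H_j\,\omega_u .$$
The right side is symmetric in $\omega$ and $\omega'$, which proves (3).

**Step 4: choice of the point.** The derivative of $s\mapsto v(a(s),0)$ is $(\nabla_uv)^\top H_0\,\mu$. If this measure vanished, the function would be constant on each of the countably many components of $\mathcal S$. Then $v(\cdot,0)$ would take countably many values on $\mathcal B$, and so be constant there. This is impossible, because $\mathrm dv$ is a nonzero element of $W_p$ and hence $\nabla_uv\ne0$.

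So $H_0\nabla_uv\neq0$ on a set of positive $\mu$-measure. Since $H_0\succeq0$, we have $\langle\mathrm dv,\mathrm dv\rangle>0$ on that set. Choose $s$ in it such that Step 3 holds.

**Under Assumption 2.2.** The map $s\mapsto a(s)+M(s)t$ inverts $\nabla_uG(\cdot,t)$, whose derivative is positive definite. It is therefore $C^1$. Take for $H_0$ and $H_j$ the ordinary Jacobians of $a$ and $M_j$. They are symmetric, and $H_0\succ0$. Step 3 now holds at every $s$ and for all conormal fields, in particular at the arbitrary point fixed in Step 1. The form is positive definite because $\omega\mapsto\omega_u$ is injective on $W_p$. ∎

### A.3 Proof of Theorem 2.5

Since $x(p)$ determines $v(p)$, it suffices to treat the target $v$.

**Step 1: the family.** By Assumption 2.4, the Taylor polynomials of degree $K$ at $x_0$ of the functions $h(\cdot,y)-h_{p_0}$ span the space of all such polynomials, which has dimension $N$. Choose outcomes $y_1,\dots,y_N$ that give a basis. Consider the distributions $p_0+\sum_j\pi_j(\mathbf 1_{y_j}-p_0)$ with small positive weights $\pi_j$. A direction $\delta$ changes the constraint by $h_\delta=\sum_j\delta_j(h(\cdot,y_j)-h_{p_0})$.

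By Assumption 2.3 and the implicit function theorem, the system $\nabla f+\lambda\nabla h_p=0$, $h_p=0$ has a smooth solution $(x(p),\lambda(p))$ with $\lambda(p)>0$. The Lagrangian is convex with positive definite Hessian at $x(p)$, so $x(p)$ is the unique solution of (1). Strict feasibility persists, and the family lies in $\mathcal P$.

Since $\nabla f(x_0)\neq0$, there are smooth coordinates $z=(z_1,\dots,z_n)$ near $x_0$ with $z_1=f$. From now on $\partial_i$ means $\partial/\partial z_i$, and $z(p)$ is the solution in these coordinates. For a differential operator $P$, define
$$\omega_P(\delta)=(Ph_\delta)(z(p)).$$
If the weights are small enough, $P\mapsto\omega_P$ is an isomorphism from the operators of order at most $K$ onto $(\mathbb R^N)^*$.

At $z(p)$ we have $h_p=0$, $\partial_1h_p=-1/\lambda$, and $\partial_ih_p=0$ for $i\ge2$. Differentiating the first and last of these identities in $p$ gives
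$$\omega_{\mathrm{id}}=\frac{\mathrm dv}{\lambda},\qquad \omega_{\partial_i}=-\sum_j(\partial_i\partial_jh_p)\,\mathrm dz_j\quad(i\ge2). \tag{6}$$
The $n$ forms on the left are independent. They therefore span the same space as $\mathrm dz_1,\dots,\mathrm dz_n$, and $\mathrm dv\ne0$.

**Step 2: the solution is constant on cells.** Apply Lemma 2.2 and let $q\in C_p$, so that $v(q)=f(x(p))$. If $h_q(x(p))\le0$, then $x(p)$ is optimal for $q$. In that case $x(p)=x(q)$ and $h_q(x(p))=0$. Thus $q\mapsto h_q(x(p))$ is nonnegative on $C_p$. It is affine and vanishes at $p$, so by (F) it vanishes on $C_p$. Hence $x(q)=x(p)$.

Let $\mathcal W_k(p)$ be the space of operators $P$ of order at most $k$ with $\omega_P\in W_p$. By (6),
$$\mathrm{id}\in\mathcal W_0(p),\qquad \partial_2,\dots,\partial_n\in\mathcal W_1(p).$$

**Step 3: closure.** The space $\mathcal W_k(p)$ is the kernel of a matrix whose entries are smooth functions of $(p,M)$, evaluated at $M=M(p)$. Shrink $\Omega$ so that, for every $k\le K$, this matrix has constant rank and a fixed nonzero minor of that size. Cramer's rule then gives a basis of $\mathcal W_k(p)$ whose coefficients are smooth in $(p,M)$.

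Apply Lemma 2.4 to the resulting conormal fields, together with those of $\mathrm{id},\partial_2,\dots,\partial_n$. We work at the point $p$ that it provides. Abbreviate $\mathrm D_{\omega_Q}$ to $\mathrm D_Q$, and put $\zeta_Q=\sum_i\mathrm dz_i(\dot p_{\omega_Q})\,\partial_i$. Differentiating $\omega_P$ moves both the evaluation point and the coefficients, so
$$\mathrm D_Q\,\omega_P=\omega_{\zeta_QP+\mathrm D_QP},$$
where $\mathrm D_QP$ is taken coefficientwise. For $P$ and $Q$ of order less than $K$, identity (3) becomes
$$\zeta_QP-\zeta_PQ+\mathrm D_QP-\mathrm D_PQ\in\mathcal W_K(p). \tag{7}$$

Let $\mathcal I_k$ be the space of homogeneous order-$k$ parts of elements of $\mathcal W_k(p)$, viewed as polynomials in $\partial_1,\dots,\partial_n$. Then
$$d\ge\dim W_p=\dim\mathcal W_K(p)=\sum_{k=0}^K\dim\mathcal I_k. \tag{8}$$

Take $Q=\mathrm{id}$ and $P\in\mathcal W_k$ in (7), with $1\le k<K$. All terms but the first have order at most $k$, so
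$$\zeta_{\mathrm{id}}\,\mathcal I_k\subseteq\mathcal I_{k+1}.$$
The coefficient of $\partial_1$ in $\zeta_{\mathrm{id}}$ is $\langle\mathrm dv,\mathrm dv\rangle/\lambda>0$, so multiplication by $\zeta_{\mathrm{id}}$ is injective. Since $\dim\mathcal I_0=1$ and $\dim\mathcal I_1\ge n-1$, (8) gives $d\ge1+(n-1)K$.

**Step 4: the bound under Assumption 2.2.** Now also take $Q=\partial_i$ with $i\ge2$, and $2\le k<K$. Again all terms of (7) but the first have order at most $k$, so $\zeta_{\partial_i}\mathcal I_k\subseteq\mathcal I_{k+1}$.

The form in Lemma 2.4 is positive definite. By (6), the operators $\zeta_{\mathrm{id}},\zeta_{\partial_2},\dots,\zeta_{\partial_n}$ therefore span all linear forms in $\partial_1,\dots,\partial_n$. By Step 3, $\mathcal I_2$ contains $\zeta_{\mathrm{id}}\partial_i$ for $i\ge2$. By induction, $\mathcal I_k$ contains $\zeta_{\mathrm{id}}$ times every monomial of degree $k-1$ other than $\partial_1^{k-1}$. Hence
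$$d\ge n+\sum_{k=2}^K\left[\binom{n+k-2}{k-1}-1\right]=\binom{n+K-1}{n}+n-K .$$
For $n\ge2$, both bounds tend to infinity with $K$. ∎

### A.4 Proof of Corollary 2.6

**Richness.** Let $h(x,y)=\sigma(x^\top y)-\alpha$ and $x_0\neq0$. Write $P=\sum_kP_k(\partial)$ with $P_k$ homogeneous of degree $k$, and suppose that $\sum_kP_k(y)\sigma^{(k)}(x_0^\top y)$ is constant in $y$. Fix $y$ with $x_0^\top y=1$ and evaluate at $sy$. Then $\sum_ks^kP_k(y)\sigma^{(k)}(s)$ is constant in $s$.

As $s\to-\infty$, we have $\sigma^{(k)}(s)=e^s+O(e^{2s})$ for every $k\ge0$. So the constant is zero. Dividing by $e^s$ shows that the polynomial $\sum_ks^kP_k(y)$ tends to zero, and hence vanishes. Each $P_k$ thus vanishes on the hyperplane $x_0^\top y=1$, and by homogeneity $P=0$.

**Problems 1 and 2.** In problem 1, give all points the label $-1$ and let $f(x)=\|x\|^2$. In problem 2, fix equal class probabilities and let the positive class be uniform on $\{\pm e_1,\dots,\pm e_n\}$. Then
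$$f(x)=\frac1{2n}\sum_i\big(\sigma(x_i)+\sigma(-x_i)\big),$$
and only the law of the negative class varies.

In both problems take $p_0=\mathbf 1_{-\epsilon e_1}$, and define $c>0$ by $\sigma(-c)=\alpha$. The constraint reads $x_1\ge c/\epsilon$. The solution is $x_0=(c/\epsilon)e_1\ne0$, with multiplier
$$\lambda_0=\frac{\partial f/\partial x_1(x_0)}{\epsilon\,\sigma'(-c)}>0.$$
Since $\nabla^2f\succ0$, Assumption 2.3 holds and Theorem 2.5 applies.

**Problem 3.** Use the family of problem 2, with the negative class as the protected group. The objective is $(f+h_p+\alpha)/2$. For small $\epsilon$ we have $\lambda_0>1$, and so $\lambda(p)>1$ near $p_0$. The solution of problem 2 then satisfies the optimality conditions of problem 3, with multiplier $(\lambda(p)-1)/2$. Its value is $(v(p)+\alpha)/2$, which determines $v(p)$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

Apply Lemma 2.2, and choose the unit eigenvector $x(p)$ smoothly. Differentiating $Sx=0$ along a direction $\dot p$ gives
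$$S_{\dot p}\,x=-\dot v\,Bx-S\dot x. \tag{9}$$
We show that at some point $p$ there are matrices $R,R'$ such that
$$B_\delta=S_\delta R+R'S_\delta\qquad\text{for all }\delta\in T_p\text{ with }S_\delta x=0\text{ and }x^\top B_\delta x=0. \tag{10}$$

**Case 1: $v$ is constant on cells.** For $q\in C_p$, with means $A(q)$ and $B(q)$, the quantity $x(p)^\top(vB(q)-A(q))x(p)$ is affine in $q$, nonnegative, and zero at $p$. By (F) and semidefiniteness, $(vB(q)-A(q))x(p)=0$ on the cell. Hence $S_\delta x=0$ for all $\delta\in T_p$, and
$$\omega_\xi(\delta)=\xi^\top S_\delta x,\qquad\xi\in\mathbb R^n,$$
are conormal fields. The map $\xi\mapsto\omega_\xi$ is injective by hypothesis. Along any direction, the derivative of $\omega_\xi(\delta)$ is $\xi^\top(\dot v\,B_\delta x+S_\delta\dot x)$.

Define $c\in\mathbb R^n$ and $Z\in\mathbb R^{n\times n}$ by $\mathrm D_{\omega_\xi}v=c^\top\xi$ and $\mathrm D_{\omega_\xi}x=Z\xi$. By (9),
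$$\langle\omega_\eta,\omega_\xi\rangle=-\xi^\top(Bx\,c^\top+SZ)\eta ,$$
so $Bx\,c^\top+SZ$ is negative definite. Taking $\xi=\eta=x$ gives $c^\top x\ne0$. Moreover, $SZ$ is injective on $c^\perp$. Thus $Z$ maps $c^\perp$ bijectively onto a complement of $\operatorname{span}x$.

*First use of reciprocity.* For $\delta\in T_p$, identity (3) for the fields $\omega_\xi$ reads
$$B_\delta x\,c^\top+S_\delta Z=c\,x^\top B_\delta+Z^\top S_\delta. \tag{11}$$
Multiply on the right by $x/(c^\top x)$. It follows that the linear system
$$B_\delta x+S_\delta w=(x^\top B_\delta x)\,\kappa\qquad\text{for all }\delta\in T_p \tag{12}$$
has a solution $(w,\kappa)\in\mathbb R^n\times\mathbb R^n$ at every $p$.

The coefficients of this system are smooth in $(p,M)$. Shrink $\Omega$ so that its matrix has constant rank and a fixed nonzero minor of that size. Cramer's rule then gives a solution $(w,\kappa)$ that is smooth in $(p,M)$. We obtain new conormal fields
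$$\omega'_\eta(\delta)=\eta^\top\big(B_\delta x+S_\delta w-(x^\top B_\delta x)\kappa\big),\qquad\eta\in\mathbb R^n.$$

*Second use of reciprocity.* Fix $p$, and let $\delta\in T_p$ satisfy $x^\top B_\delta x=0$. By (12), $B_\delta x=-S_\delta w$. Let $\xi\in c^\perp$, so that $\mathrm D_{\omega_\xi}v=0$, and write $\dot w_\xi=\mathrm D_{\omega_\xi}w$. Then
$$
(\mathrm D_{\omega_\xi}\omega'_\eta)(\delta)=\eta^\top\big(B_\delta Z\xi+S_\delta\dot w_\xi+2\kappa\,w^\top S_\delta Z\xi\big),\qquad
(\mathrm D_{\omega'_\eta}\omega_\xi)(\delta)=\xi^\top S_\delta Z'\eta ,
$$
where $Z'\eta=\mathrm D_{\omega'_\eta}x-(\mathrm D_{\omega'_\eta}v)\,w$. By (3),
$$B_\delta Z\xi=-S_\delta\dot w_\xi-2\kappa\,w^\top S_\delta Z\xi+Z'^\top S_\delta\xi. \tag{13}$$

Applying (11) to $\xi\in c^\perp$ gives $S_\delta Z\xi=(Z-wc^\top)^\top S_\delta\xi$. The range of $Z-wc^\top$ contains $Z(c^\perp)$, a complement of $\operatorname{span}x$. Its transpose is therefore injective on $x^\perp$, which contains $S_\delta\xi$. So $S_\delta\xi=R_0S_\delta Z\xi$ for a matrix $R_0$ independent of $\delta$ and $\xi$.

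Put $R'=Z'^\top R_0-2\kappa w^\top$. Define $R$ by $Rx=-w$ and $RZ\xi=-\dot w_\xi$ for $\xi\in c^\perp$. The two sides of (10) agree on $Z(c^\perp)$ by (13), and on $x$ by (12). This proves (10).

**Case 2: the target is the eigenline, and $v$ is not constant on all cells.** Shrink $\Omega$ so that $\mathrm dv$ is nonzero on every $T_p$. The vector $x$ is constant on cells. For $\delta\in T_p$ and small $s$,
$$(A+sA_\delta)x=v(p+s\delta)\,(B+sB_\delta)x .$$
Differentiating once at $s=0$ shows that $S_\delta x\in\operatorname{span}(Bx)$. If $\mathrm dv(\delta)\neq0$, differentiating twice shows that $B_\delta x\in\operatorname{span}(Bx)$. Such $\delta$ span $T_p$, so both inclusions hold on all of $T_p$. With $\Pi=I-Bxx^\top/(x^\top Bx)$, we obtain conormal fields
$$\omega_\xi(\delta)=\xi^\top\Pi S_\delta x,\qquad\omega'_\eta(\delta)=\eta^\top\Pi B_\delta x .$$

Fix $p$, and put $Z\xi=\mathrm D_{\omega_\xi}x$ and $Z'\eta=\mathrm D_{\omega'_\eta}x$. By (9), $\langle\omega_\eta,\omega_\xi\rangle=-\xi^\top SZ\eta$. The forms $\omega_\xi$ span a space of dimension $n-1$, so $SZ$ has rank $n-1$. Hence $\operatorname{range}Z+\operatorname{span}x=\mathbb R^n$, and $Z^\top$ is injective on $x^\perp$.

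Let $\delta$ be as in (10). Then $S_\delta x=B_\delta x=0$, so $\Pi S_\delta=S_\delta$ and $\Pi B_\delta=B_\delta$. The derivatives of $\omega_\xi(\delta)$ and $\omega'_\eta(\delta)$ reduce to $\xi^\top S_\delta\dot x$ and $\eta^\top B_\delta\dot x$. Identity (3) gives
$$S_\delta Z=Z^\top S_\delta,\qquad B_\delta Z=Z'^\top S_\delta .$$
The first equation implies $S_\delta=R_0S_\delta Z$ for a fixed matrix $R_0$. The second then gives $B_\delta=Z'^\top R_0S_\delta$ on the range of $Z$. Both sides vanish on $x$, so (10) holds with $R=0$.

**Counting.** In Case 1, $T_p$ lies in $\mathcal D=\{\delta:S_\delta x=0\}$, which has codimension $n$. In Case 2, it lies in $\mathcal D=\{\delta:S_\delta x\in\operatorname{span}(Bx)\}$, which has codimension $n-1$. In both cases $\mathcal D$ contains $\mathcal D_{\mathcal U}=\{\delta:S_\delta\,\mathcal U=0\}$.

By (10), the form $B_\delta$ vanishes on $\mathcal U\times\mathcal U$ whenever $\delta\in T_p\cap\mathcal D_{\mathcal U}$ and $x^\top B_\delta x=0$. The map $\delta\mapsto B_\delta|_{\mathcal U\times\mathcal U}$ thus has rank at most one on $T_p\cap\mathcal D_{\mathcal U}$, and rank at least $\nu$ on $\mathcal D_{\mathcal U}$. So $T_p\cap\mathcal D_{\mathcal U}$ has codimension at least $\nu-1$ in $\mathcal D_{\mathcal U}$, and $T_p$ has codimension at least $\nu-1$ in $\mathcal D$.

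Since $d\ge\operatorname{codim}T_p$, and only Case 1 can occur for the target $v$, both bounds follow. ∎

### B.2 Proof of Theorem 3.2

**Lower bound.** Choose a ball in $\mathcal O$ on which the top eigenvalue is simple, and choose distributions whose means are the vertices of a full-dimensional simplex in that ball. Their mixtures with positive weights form a mixture family in which $(A_\delta,B_\delta)$ ranges over all pairs of symmetric matrices.

The map $\delta\mapsto S_\delta x$ is onto. Take $\mathcal U=\mathbb R^n$. The condition $S_\delta=0$ leaves $B_\delta$ arbitrary, so Proposition 3.1 applies with $\nu=n(n+1)/2$.

**Upper bound.** The loss (4) is semialgebraic in the report, so it satisfies Assumption 2.2. Its number of parameters is
$$\Big(\tfrac{n(n+1)}2-1\Big)+1+(n-1)=d^*.$$
Put
$$\bar B=\frac B{\operatorname{tr}B},\qquad q=\frac{\hat x^\top A\hat x}{\hat x^\top B\hat x},\qquad\tau=\frac{\hat x^\top\bar B\hat x}{\hat x^\top C\hat x}.$$
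Up to an additive constant, the risk divided by $\operatorname{tr}B$ equals
$$
\gamma\|C-\bar B\|^2-\varphi(\hat v)-\varphi'(\hat v)\,\tau\,(q-\hat v).
$$
Since $\varphi(q)=\varphi(\hat v)+\varphi'(\hat v)(q-\hat v)+\frac12(q-\hat v)^2$, this is
$$
-\varphi(q)+\gamma\|C-\bar B\|^2+\tfrac12(q-\hat v)^2-\varphi'(\hat v)(\tau-1)(q-\hat v). \tag{14}
$$
We have $|\tau-1|\le\|C-\bar B\|/\beta$ and $|\varphi'(\hat v)|\le2\Lambda$. The last term is therefore at most $\frac14(q-\hat v)^2+\frac\gamma2\|C-\bar B\|^2$ in absolute value. So (14) is at least
$$-\varphi(q)+\tfrac\gamma2\|C-\bar B\|^2+\tfrac14(q-\hat v)^2 .$$
The function $\varphi$ is strictly increasing on $[-\Lambda,\Lambda]$, and $-\Lambda\le q\le v\le\Lambda$. Hence (14) is at least $-\varphi(v)$, with equality exactly when $C=\bar B$ and $\hat v=q=v$. Every minimizer thus reports the top eigenvalue and a top eigenvector. ∎

### B.3 Proof of Theorem 3.3

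**Lower bound.** Every positive definite matrix is the second moment of a centered distribution with finite support. As in Appendix B.2, choose a mixture family of such distributions in which $\Sigma$ fills an open simplex, and on which the top canonical correlation $v$ is positive and simple.

Let $n=n_1+n_2$ and $J=\operatorname{diag}(I_{n_1},-I_{n_2})$. By (5), $S_\delta$ ranges over all symmetric matrices, and
$$B_\delta=\frac{S_\delta+JS_\delta J}{2v}.$$
In particular, $\delta\mapsto S_\delta x$ is onto.

Both blocks of $x=(x_1,x_2)$ are nonzero, because $x^\top Ax>0$. Choose an injective $F\in\mathbb R^{n_1\times n_2}$ with $Fx_2=x_1$, and let $\mathcal U=\{(Fb,b):b\in\mathbb R^{n_2}\}$. Then $x\in\mathcal U$ and $\mathcal U\cap J\mathcal U=\{0\}$. If $S_\delta\,\mathcal U=0$, then
$$\xi^\top B_\delta\,\eta=\frac{(J\xi)^\top S_\delta(J\eta)}{2v}\qquad(\xi,\eta\in\mathcal U).$$
A symmetric matrix that annihilates $\mathcal U$ can induce any symmetric form on $J\mathcal U$. So Proposition 3.1 applies with $\nu=n_2(n_2+1)/2$.

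**Upper bound.** Use (4) in dimension $n_2$, with $B_y=y_2y_2^\top$, $\Lambda=1$, and $\hat v\in[0,1]$. Add a free vector $a\in\mathbb R^{n_1}$ to the report, and replace $\hat x^\top A_y\hat x$ by
$$2(a^\top y_1)(\hat x^\top y_2)-(a^\top y_1)^2 .$$
The loss has $n_2(n_2+3)/2-1+n_1=d^*$ parameters.

Since $\varphi'(\hat v)>0$, the risk is minimized in $a$ uniquely at $a=\Sigma_{11}^{-1}\Sigma_{12}\hat x$. After this substitution it is the risk of (4) for the pencil $(\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},\Sigma_{22})$. The eigenvalues of this pencil are the squared canonical correlations, which lie in $[0,1]$.

By Appendix B.2, every minimizer has $\hat v=v^2$, with $\hat x$ a top eigenvector of this pencil. The correlation is $\sqrt{\hat v}$. When the top eigenline of (5) is unique, we have $v>0$ and the line is spanned by $(a,\sqrt{\hat v}\,\hat x)$. ∎

### B.4 Proof of Corollary 3.4

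For the GEVP, restrict to the pencils
$$A=\operatorname{diag}(I_{k-1},A'),\qquad B=\operatorname{diag}(I_{k-1},B'),$$
where $(A',B')$ ranges over an open simplex of pencils whose top eigenvalue is simple and smaller than one. The top-$k$ eigenspace determines the top eigenline of $(A',B')$. The lower bound of Appendix B.2 applies in dimension $n-k+1$.

For CCA, restrict to
$$\Sigma_{11}=\operatorname{diag}(I_{k-1},\Sigma'_{11}),\qquad\Sigma_{22}=\operatorname{diag}(I_{k-1},\Sigma'_{22}),\qquad\Sigma_{12}=\operatorname{diag}(\tfrac12I_{k-1},\Sigma'_{12}),$$
where $\Sigma'$ ranges over an open simplex on which the top canonical correlation is simple and lies in $(0,\frac12)$. The top-$k$ eigenspace of (5) determines the top eigenline for $\Sigma'$. The lower bound of Appendix B.3 applies in dimensions $n_1-k+1$ and $n_2-k+1$. ∎
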